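# Gaussian Annealing for Neural Optimal Transport in Hilbert Spaces: An Exact Criterion and a Unique Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-dual neural optimal transport learns a transport map from a max–min objective, which can have spurious solutions when the source is singular. The usual remedy adds Gaussian noise of amplitude $\varepsilon$ and covariance $Q$ to the source and lets $\varepsilon\to0$. We determine exactly when this remedy is stable on a separable Hilbert space, for every source with finite second moment and every trace-class $Q$. Mean-square bounded solutions with optimization error $o(\varepsilon)$ recover an optimal plan, coefficient by coefficient and for every target, if and only if the source is *transversal* to $\operatorname{Ker}Q$. No Cameron–Martin assumption is needed, and the tolerance $o(\varepsilon)$ is sharp. Under transversality, the exact maps converge in $L^2$ as functions of signal and noise. Their plans converge, without passing to subsequences, to the optimal plan whose conditional laws are closest on average to the noise law. This limit persists under spectral truncation and small errors in the marginals. We also classify the covariances for which the earlier kernel-marginal test is valid.

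## 1 Introduction

Distributions of curves, time series and fields are probability measures on a Hilbert space $H$, and they are often concentrated on thin sets. Choi, Yoon, Kwon and Choi [6] extended semi-dual neural optimal transport (SNOT) to this setting. They proved that a source vanishing on Gaussian null sets admits no spurious solutions. For other sources $\mu$, they proposed to solve the problem for $\mu_\varepsilon=\mu*\mathcal N(0,\varepsilon^2Q)$ and let $\varepsilon\to0$. We give a necessary and sufficient condition for this procedure to be stable, and we identify its limit.

**Spurious solutions under smoothing.** The smoothing theorem of [6] tests the marginal of $\mu$ on $K=\operatorname{Ker}Q$. For degenerate $Q$, its sufficiency part assumes a Cameron–Martin condition, and the resulting guarantee covers only exact optimizers. Our condition asks instead that, at $\mu$-almost every point, no two subgradients of a convex function differ by a nonzero vector of $K$. We prove that this is equivalent to recovery by near-optimal solutions. The two conditions differ already in $\mathbb R^4$.

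**Convergence of plans and maps.** The consistency theorem of [6] shows that accumulation points of the smoothed plans are optimal. It leaves open whether the plans converge and which plan they select. We show that the whole family converges, and that the maps converge once the noise is kept as a variable. For injective $Q$, this holds for all sources and targets with finite second moments.

Our contributions are the following.

- We characterize stable recovery under Gaussian annealing, with a sharp error tolerance; see Theorem 4.2 and Proposition 4.5.
- We prove that annealing has a unique limit and characterize it variationally; see Theorem 4.3.
- We obtain the same limit with finitely many noise modes, perturbed marginals and inexact optimization; see Theorem 4.4.
- We weaken the Cameron–Martin hypothesis of the kernel test, and show that the test is valid for all sources exactly when $Q$ is injective or has finite rank; see Theorem 5.1.

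**Relation to prior work.** In $\mathbb R^d$, Choi, Choi and Kwon [5] introduced annealed smoothing for SNOT and proved subsequential convergence of plans. Chu, Choi and Kwon [7] proved tangential recovery for sources on manifolds, subsequential convergence of maps under differentiability assumptions on the potentials, and rates for regular targets. Ford [8] proved quantitative stability and coercivity in $\mathbb R^d$ for sources that are upper Ahlfors regular with exponent above $d-1$. These results do not select among several optimal plans.

Without noise or optimization error, the sharp condition for Monge maps is known. It rests on Zajíček's theorem [17]; see Gigli [10] in finite dimensions, and Pinzi and Savaré [13, Theorem 2.5] for sufficiency in Hilbert spaces. Aussedat [3] describes the directions in which optimal plans can split mass in $\mathbb R^d$. Transversality is a directional condition of the same kind.

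Selection by a secondary variational problem is a classical method [2]. Our first-order cost expansion is an instance of the directional derivative formula for $W_2^2$ [9]. The secondary functional, and the use of Brenier's theorem to prove uniqueness for it, appear for martingale couplings in Backhoff-Veraguas, Beiglböck, Huesmann and Källblad [4].

## 2 Background

**The semi-dual objective.** Let $H$ be a real separable Hilbert space. Put $q(x)=\frac12|x|^2$ and $c(x,y)=q(x-y)$. All sources and targets belong to $\mathcal P_2(H)$, the probability measures with finite second moment. The optimal cost is $C(\rho,\nu)=\frac12W_2^2(\rho,\nu)$.

As in [6], a potential $V:H\to[-\infty,\infty)$ is *admissible* for $(\rho,\nu)$ if it is $c$-concave, $V\in L^1(\nu)$ and $V^c\in L^1(\rho)$. Here $V^c(x)=\inf_y[c(x,y)-V(y)]$, and $c$-concavity means that $q-V$ is convex and lower semicontinuous. For admissible $V$ and Borel $T:H\to H$, set
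$$
\mathcal L(V,T)=\int\big[c(x,T(x))-V(T(x))\big]\,d\rho(x)+\int V\,d\nu,
\qquad J(V)=\inf_T\mathcal L(V,T).
$$
SNOT maximizes $J$. The maximum is $C(\rho,\nu)$, and maximizers are called *Kantorovich potentials*. The *gap* of a pair adds the outer and inner errors:
$$
\Delta_{\rho,\nu}(V,T)=\big[C(\rho,\nu)-J(V)\big]+\big[\mathcal L(V,T)-J(V)\big].
$$
It vanishes exactly at max–min solutions. Such a solution is *spurious* if $T$ is not an optimal map from $\rho$ to $\nu$.

**Gaussian smoothing.** Let $Q\ge0$ be self-adjoint and trace class, with an orthonormal eigenbasis $Qe_k=\lambda_ke_k$. We allow $Q=0$. Write $K=\operatorname{Ker}Q$ and $S=K^\perp$, with orthogonal projections $P_K$ and $P_S$. Throughout, $X\sim\mu$ and $G\sim\gamma=\mathcal N(0,Q)$ are independent, and
$$
\mu_\varepsilon=\operatorname{Law}(X+\varepsilon G),\qquad \mu_K=(P_K)_\#\mu .
$$
The truncated noise is $G^M=\sum_{k\le M}\langle G,e_k\rangle e_k$, with $G^\infty=G$. The $L^2$ norm of a random element is $\|\cdot\|_2$.

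**The kernel test.** A measure is *Gaussian-regular* if it vanishes on every Borel set that is null for all nondegenerate Gaussians. By [6, Theorem 4.1], if $\mu_\varepsilon$ is Gaussian-regular, then $\mu_K$ is Gaussian-regular on $K$. That theorem gives the converse when $Q$ is injective, or when
$$
P_SX\in\operatorname{Ran}Q^{1/2}\quad\text{almost surely}. \tag{CM}
$$

## 3 Transversal Source Measures

For a proper lower semicontinuous convex function $\Phi$ and a closed subspace $K\subset H$, let
$$
\Sigma_K(\Phi)=\{x:\ y_1-y_0\in K\setminus\{0\}\text{ for some }y_0,y_1\in\partial\Phi(x)\}.
$$
This set is Borel by Lemma A.1.

**Definition 3.1 (Transversality).** A measure $\mu$ is *$K$-transversal* if $\mu(\Sigma_K(\Phi))=0$ for every Lipschitz convex $\Phi:H\to\mathbb R$. An $H$-transversal measure is called *transport-regular*.

Transport-regularity says that Lipschitz convex functions are Gâteaux differentiable almost everywhere. Equivalently, the measure charges no graph of a difference of Lipschitz convex functions over a hyperplane [17]. Gaussian-regular measures are transport-regular [1, Theorem 6.2.3]. The converse fails: on $\mathbb R$, the two properties are absolute continuity and absence of atoms.

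For common models, transversality means that no direction normal to the data is free of noise.

**Proposition 3.2 (Checking transversality).**

1. Every measure is $\{0\}$-transversal.
2. Let $\mu$ be concentrated on a closed affine subspace $x_0+L$ and transport-regular within it. Then $\mu$ is $K$-transversal if and only if $K\cap L^\perp=\{0\}$. For a Gaussian source with covariance $\Gamma$, this reads $K\cap\operatorname{Ker}\Gamma=\{0\}$.
3. Let $\mu=F_\#\sigma$, where $F:\mathbb R^d\to H$ is locally Lipschitz and $\sigma$ has a density. If $K\cap(\operatorname{Ran}DF(t))^\perp=\{0\}$ for $\sigma$-a.e. $t$, then $\mu$ is $K$-transversal.
4. If $P_{K^\perp}X$ and $P_KX$ are independent and $\mu_K$ is transport-regular on $K$, then $\mu$ is $K$-transversal.

The proof is in Appendix A.

## 4 Annealed Smoothing

### 4.1 An exact criterion for stable recovery

**Definition 4.1 (Annealing sequence).** An *annealing sequence* for $(\mu,\nu)$ consists of positive numbers $\varepsilon_n\to0$ and pairs $(V_n,T_n)$ such that
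$$
\Delta_{\mu_{\varepsilon_n},\nu}(V_n,T_n)=o(\varepsilon_n),
\qquad \sup_n\|T_n(X+\varepsilon_nG)\|_2<\infty .
$$

**Theorem 4.2 (Characterization of stable recovery).** For any $\mu\in\mathcal P_2(H)$ and any covariance $Q$, the following are equivalent.

(a) The source $\mu$ is $\operatorname{Ker}Q$-transversal.

(b) For every $\nu\in\mathcal P_2(H)$, there is $R\in L^2(\mu\otimes\gamma;H)$ such that $\operatorname{Law}(X,R(X,G))$ is an optimal plan from $\mu$ to $\nu$ and every annealing sequence satisfies
$$
\mathbb E\,\big|\langle T_n(X+\varepsilon_nG)-R(X,G),h\rangle\big|\to0
\qquad\text{for all }h\in H .
$$

(c) For every $\nu\in\mathcal P_2(H)$ and every annealing sequence, the mean of $(T_n)_\#\mu_{\varepsilon_n}$ converges weakly to the mean of $\nu$.

If (a) fails, then (c) fails for a sequence of exact Kantorovich potentials and maps whose error in the mean is a fixed nonzero vector.

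For $Q=0$, the theorem characterizes the sources for which every $L^2$-bounded sequence with vanishing gap recovers the Monge map. For injective $Q$, condition (a) always holds.

### 4.2 The limit of annealing

For a plan $\pi$ with first marginal $\mu$, let $\pi_x$ be the conditional law of the target point given $x$.

**Theorem 4.3 (Identifiability and selection).** Let $\mu$ be $\operatorname{Ker}Q$-transversal and let $\nu\in\mathcal P_2(H)$.

1. For every $\varepsilon>0$, the measure $\mu_\varepsilon$ is transport-regular. The optimal plan from $\mu_\varepsilon$ to $\nu$ is unique and is induced by a map $T_\varepsilon$. Every Kantorovich potential $V$ for $(\mu_\varepsilon,\nu)$ satisfies
$$
\operatorname*{arg\,min}_{y\in H}\,[c(z,y)-V(y)]=\{T_\varepsilon(z)\}\qquad\text{for }\mu_\varepsilon\text{-a.e. }z .
$$
2. There is $R\in L^2(\mu\otimes\gamma;H)$ such that
$$
\lim_{\varepsilon\to0}\|T_\varepsilon(X+\varepsilon G)-R(X,G)\|_2=0 .
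$$
In particular, $(\operatorname{Id},T_\varepsilon)_\#\mu_\varepsilon$ converges in $W_2$ to $\pi^Q:=\operatorname{Law}(X,R(X,G))$.
3. Among the optimal plans from $\mu$ to $\nu$, the plan $\pi^Q$ is the unique minimizer of
$$
\int W_2^2(\gamma,\pi_x)\,d\mu(x). \tag{1}
$$
4. If $\pi^Q$ is induced by a map, then it is the only optimal plan.

Thus, whenever the optimal plan is not unique, annealing selects a plan that splits mass, even if optimal Monge maps exist.

### 4.3 Truncation, sampling and optimization error

**Theorem 4.4 (Stability of the limit).** Let $\mu,\nu,R$ be as in Theorem 4.3. Let $0<\varepsilon_n\to0$, and let $M_n\in\mathbb N\cup\{\infty\}$ tend to infinity. Suppose that $G$ is independent of $(X,X_1,X_2,\dots)$ and that
$$
\|X_n-X\|_2+W_2(\nu_n,\nu)=o(\varepsilon_n).
$$
Put $Z_n=X_n+\varepsilon_nG^{M_n}$ and $\rho_n=\operatorname{Law}(Z_n)$. Then any optimal plans from $\rho_n$ to $\nu_n$ converge to $\pi^Q$ in $W_2$.

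If also $\Delta_{\rho_n,\nu_n}(V_n,T_n)=o(\varepsilon_n)$, then $\widehat Y_n=T_n(Z_n)$ has the following properties.

1. For every $k$ with $\lambda_k>0$, $\langle\widehat Y_n-R(X,G),e_k\rangle\to0$ in probability.
2. If $\sup_n\|\widehat Y_n\|_2<\infty$, then $\mathbb E|\langle\widehat Y_n-R(X,G),h\rangle|\to0$ for every $h\in H$.
3. If $\limsup_n\|\widehat Y_n\|_2^2\le\int|y|^2d\nu$, then $\|\widehat Y_n-R(X,G)\|_2\to0$.

The number of modes may grow arbitrarily slowly, and $\rho_n$ need not be regular in either sense. Conditionally on the data, the theorem applies to empirical marginals whose $W_2$ errors are $o(\varepsilon_n)$.

The gap tolerance cannot be enlarged, and norm convergence needs more than boundedness.

**Proposition 4.5 (Sharpness).** Let $Q$ be arbitrary.

1. Suppose that $\mu$ is not transport-regular, and let $\eta>0$. There are a target $\nu$, a vector $v\ne0$ and pairs $(V_\varepsilon,T_\varepsilon)$ with uniformly bounded maps such that, for all $\varepsilon>0$,
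$$
\Delta_{\mu_\varepsilon,\nu}(V_\varepsilon,T_\varepsilon)\le\eta\,\varepsilon\,\mathbb E|G|,
\qquad \int T_\varepsilon\,d\mu_\varepsilon-\int y\,d\nu=v .
$$
In particular, taking $Q=0$, the source $\mu$ has an exact spurious solution for some target.
2. If $\dim H=\infty$ and $\nu=\delta_0$, every source has an annealing sequence with $|T_n|\equiv1$.

Appendices B and C prove Theorems 4.3 and 4.4. Appendix D proves Theorem 4.2 and Proposition 4.5.

## 5 The Kernel Test at a Fixed Noise Level

The counterexample in [6] shows, for one covariance, that Gaussian-regularity of $\mu_K$ need not pass to $\mu_\varepsilon$. It does not exhibit a spurious solution. The next theorem produces exact spurious solutions for every non-injective covariance of infinite rank. Its proof is in Appendix E.

**Theorem 5.1 (Range of validity of the kernel test).** Fix $\varepsilon>0$, and read "regular" throughout as either Gaussian-regular or transport-regular. Consider the equivalence
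$$
\mu_\varepsilon\text{ is regular on }H\iff\mu_K\text{ is regular on }K. \tag{2}
$$

1. The equivalence (2) holds if $\mu_\varepsilon\ll\big((P_S)_\#\mu_\varepsilon\big)\otimes\mu_K$. This hypothesis follows from (CM), and also from independence of $P_SX$ and $P_KX$.
2. The equivalence (2) holds for all $\mu$ if and only if $Q$ is injective or has finite rank. For every other $Q$, there is a source with Gaussian-regular $\mu_K$ such that, at every positive noise level, the smoothed source has an exact spurious solution for some target.

## 6 Examples

The first two examples are the singular problems studied in [5, 6]. Let $A$ be uniform on $[-1,1]$ and let $\mu=\operatorname{Law}(Ae_1)$. By Proposition 3.2, transversality means that $\lambda_k>0$ for all $k\ne1$. We assume this in both examples.

**Example 1: Perpendicular transport.** Let $\nu=\operatorname{Law}(Ae_2)$. Every coupling is optimal. By Lemma B.2, $R(X,G)$ therefore maximizes $\mathbb E\langle G,Y\rangle$ over all $Y\sim\nu$. With $F_{\mathcal N}$ the standard normal distribution function, monotone rearrangement gives
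$$
R(x,g)=\Big(2F_{\mathcal N}\big(\langle g,e_2\rangle/\sqrt{\lambda_2}\big)-1\Big)e_2 .
$$
Annealing selects $\pi^Q=\mu\otimes\nu$, although infinitely many Monge maps are optimal.

**Example 2: One-to-many transport.** Let $\nu$ be the law of $Ae_1\pm e_2$ with an independent fair sign. An optimal coupling has $Y=X\pm e_2$, so Lemma B.2 gives $R(x,g)=x+\operatorname{sign}\langle g,e_2\rangle\,e_2$. The maps converge in the sense of Theorem 4.3, although no optimal Monge map exists.

**Example 3: The kernel test does not ensure stability.** We adapt the Cantor-set counterexamples to Sard's theorem [16, 11]. Let $H=\mathbb R^4$ and $Q=\operatorname{diag}(1,1,1,0)$.

The middle-thirds Cantor set has $2^{n-1}$ gaps of length $3^{-n}$. On each such gap, place a triangular bump of area $\frac67\,8^{-n}$, and hence of height $\frac{12}7(3/8)^n$. The sum $\theta$ of these bumps is continuous, has bounded variation, and vanishes on the Cantor set. Thus $f(t)=\int_0^t\theta$ is a difference $\varphi_1-\varphi_2$ of Lipschitz convex $C^1$ functions.

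Each closed interval remaining at stage $n$ of the construction carries area $\frac17\,8^{-n}$. It follows that
$$
f\Big(\sum_n2b_n3^{-n}\Big)=\sum_nb_n8^{-n}\qquad(b_n\in\{0,1\}).
$$
Let $\xi_1,\xi_2,\xi_3$ be independent with the Cantor distribution. Then $U=4f(\xi_1)+2f(\xi_2)+f(\xi_3)$ has independent uniform base-8 digits, so it is uniform on $[0,1]$. For $X=(\xi_1,\xi_2,\xi_3,U)$, the kernel test shows that every $\mu_\varepsilon$ has a density.

Now put $F_i(x)=4\varphi_i(x_1)+2\varphi_i(x_2)+\varphi_i(x_3)$ and $\Phi=\max(F_1,F_2+x_4)$. At $X$, both branches are active and $\nabla F_1=\nabla F_2$. Two subgradients therefore differ by $e_4\in K$, so $\mu$ is not $K$-transversal. By Theorem 4.2, for some target, an annealing sequence misses the mean by a fixed vector.

## 7 Conclusion

Transversality to the kernel of the covariance is necessary and sufficient for annealed SNOT to be stable for all targets. Under this condition, annealing has a single limit, which is a function of signal and noise and is determined by (1). Injective covariances give this conclusion for every source.

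**Limitations.** We prove no convergence rates, and we do not show that a particular training algorithm attains a gap of $o(\varepsilon)$. Theorem 4.2 characterizes stable recovery as $\varepsilon\to0$. For exact identifiability at one fixed $\varepsilon$, transversality is sufficient but not necessary, as Example 3 shows. When $Q$ is non-injective and of infinite rank, we do not characterize that fixed-level property for all sources.

## Appendix A. Subgradients and the Duality Slack

In the appendices, convex functions are proper and lower semicontinuous. We use the following standard results.

- For marginals in $\mathcal P_2(H)$, optimal plans and Kantorovich potentials exist [15, Theorem 5.10]. An optimal plan can be chosen measurably in the marginals [15, Corollary 5.22].
- The couplings of fixed marginals with finite second moments form a $W_2$-compact set. This follows from [1, Proposition 7.1.5].
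- Every nonempty cyclically monotone subset of $H\times H$ lies in the graph of the subdifferential of a convex function [14].
- A Borel subset of a product of Polish spaces has a universally measurable selection over its projection [12, Theorem 18.1].

**The slack.** For admissible $V$, put $\Psi=q-V$ and $\Phi=\Psi^*=q-V^c$. Define
$$
d_V(z,y)=\Phi(z)+\Psi(y)-\langle z,y\rangle\in[0,\infty].
$$
Then $d_V(z,y)=0$ if and only if $y\in\partial\Phi(z)$. Where $\Phi(z)$ is finite, $\partial\Phi(z)$ is the set of minimizers of $c(z,\cdot)-V$.

Take a dense sequence $(y_j,\Psi(y_j))$ in the graph of $\Psi$ over its domain. Given $\eta>0$, sending $z$ to the first $y_j$ with $d_V(z,y_j)<\eta$ defines a Borel map on $\{\Phi<\infty\}$. Hence $J(V)=\int V^cd\rho+\int Vd\nu$. For every coupling $(Z,Y)$ of $\rho$ and $\nu$, it follows that
$$
\mathbb E\,d_V(Z,Y)=\mathbb E\,c(Z,Y)-J(V),\qquad
\mathbb E\,d_V(Z,T(Z))=\mathcal L(V,T)-J(V). \tag{3}
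$$
In particular, if $V$ is a Kantorovich potential, every optimal plan is concentrated on the graph of $\partial\Phi$.

For points $(z_i,y_i)_{i=1}^m$, with $z_{m+1}=z_1$, we have
$$
\sum_i\langle y_i,z_{i+1}-z_i\rangle\le\sum_id_V(z_i,y_i). \tag{4}
$$
Indeed, when the right side is finite, it exceeds the left side by $\sum_id_V(z_{i+1},y_i)\ge0$.

**Truncation.** We borrow a device from [6, Appendix B]. For convex $\Phi$ and large integers $m$, set
$$
\Phi_m(x)=\sup_{|y|\le m}\,[\langle x,y\rangle-\Phi^*(y)].
$$
This function is finite, convex, $m$-Lipschitz and at most $\Phi$. A vector $y\in\partial\Phi(x)$ with $|y|\le m$ attains the supremum, so
$$
\partial\Phi(x)\cap\{|y|\le m\}\subset\partial\Phi_m(x). \tag{5}
$$

**Lemma A.1 (Singular sets and selections).** Let $K$ be a closed subspace.

1. For every convex $\Phi$, the set $\Sigma_K(\Phi)$ is Borel and is null for every $K$-transversal measure.
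2. If $\Phi$ is Lipschitz and $\rho(\Sigma_K(\Phi))>0$, there are bounded Borel maps $y_0,y_1$ such that
$$
y_0(x),y_1(x)\in\partial\Phi(x),\quad y_1(x)-y_0(x)\in K\quad\rho\text{-a.e.},
\qquad\int(y_1-y_0)\,d\rho\ne0 .
$$

*Proof.* Let $(w_j)$ be an orthonormal basis of $K$. Let $F_{j,m}$ be the set of $x$ for which some $y_0,y_1\in\partial\Phi(x)$ satisfy
$$
|y_0|,|y_1|\le m,\qquad y_1-y_0\in K,\qquad\langle y_1-y_0,w_j\rangle\ge1/m .
$$
Then $\Sigma_K(\Phi)=\bigcup_{j,m}F_{j,m}$. Each $F_{j,m}$ is closed, because balls are weakly sequentially compact and the graph of $\partial\Phi$ is sequentially closed in the strong–weak topology. By (5), $\Sigma_K(\Phi)\subset\bigcup_m\Sigma_K(\Phi_m)$. This proves part 1.

For part 2, choose $F_{j,m}$ of positive measure and select such a pair measurably on it. Elsewhere, let $y_0=y_1$ be a measurable selection of $\partial\Phi$. After modification on a null set, both maps are Borel and bounded by the Lipschitz constant. Finally, $\int\langle y_1-y_0,w_j\rangle\,d\rho\ge\rho(F_{j,m})/m>0$. ∎

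**Lemma A.2 (Differentiability along the noise).** For every convex $\Phi$, there is a Borel set $N$ such that $\partial\Phi(z)-\partial\Phi(z)\subset K$ for $z\notin N$, and $\mathbb P(x+\varepsilon G\in N)=0$ for all $x\in H$ and $\varepsilon>0$. Here $K=\operatorname{Ker}Q$.

*Proof.* For $\lambda_k>0$, let $N_{m,k}$ be the Borel set of $z$ at which $t\mapsto\Phi_m(z+te_k)$ is not differentiable at $0$. It meets each line parallel to $e_k$ in a countable set. The variable $\langle G,e_k\rangle$ has a density and is independent of the other coordinates of $G$. Fubini's theorem gives $\mathbb P(x+\varepsilon G\in N_{m,k})=0$.

Let $N$ be the union of these sets. By (5), any two subgradients of $\Phi$ at $z\notin N$ have the same $k$th coordinate whenever $\lambda_k>0$. ∎

*Proof of Proposition 3.2.* Part 1 holds because $\Sigma_{\{0\}}(\Phi)$ is empty. In the remaining parts, let $\Phi$ be Lipschitz and convex.

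For part 2, the projection onto $L$ of a subgradient at $x\in x_0+L$ is a subgradient of $\Phi|_{x_0+L}$. Hence $\partial\Phi(x)-\partial\Phi(x)\subset L^\perp$ for $\mu$-a.e. $x$, which proves sufficiency. If $0\ne w\in K\cap L^\perp$, the function $|\langle x-x_0,w\rangle|$ shows that transversality fails.

For part 3, Rademacher's theorem, which holds for Hilbert-valued maps on $\mathbb R^d$, shows that $F$ and $\Phi\circ F$ are differentiable at almost every $t$. If $y\in\partial\Phi(F(t))$, then $\Phi\circ F-\langle y,F\rangle$ has a minimum at $t$. Thus $DF(t)^*y=\nabla(\Phi\circ F)(t)$, and differences of subgradients lie in $(\operatorname{Ran}DF(t))^\perp$. This is the tangential identification observed in [7].

For part 4, fix $s\in K^\perp$. The section $\{k\in K:s+k\in\Sigma_K(\Phi)\}$ consists of points where $\Phi(s+\cdot)$ is not differentiable on $K$. It is therefore $\mu_K$-null, and Fubini's theorem finishes the proof. ∎

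## Appendix B. Proof of Theorem 4.3

Let $[\rho,\nu]$ be the maximum of $\mathbb E\langle Z,Y\rangle$ over couplings of $\rho$ and $\nu$. Its maximizers are the optimal plans. Since
$$
2[\rho,\nu]=W_2^2(\rho,\delta_0)+W_2^2(\nu,\delta_0)-W_2^2(\rho,\nu),
$$
it is Lipschitz in both arguments on $W_2$-bounded sets.

Let $\mathcal M$ be the set of laws of triples $(x,g,y)$ with $(x,g)\sim\mu\otimes\gamma$ and $y\sim\nu$. It is convex and $W_2$-compact. Consider the continuous affine functionals
$$
a(\beta)=\int\langle x,y\rangle\,d\beta,\qquad b(\beta)=\int\langle g,y\rangle\,d\beta .
$$
Let $\mathcal M_0$ be the set where $a$ attains its maximum $a^*=[\mu,\nu]$. It consists of the laws whose $(x,y)$-marginal is optimal. Let $b^*=\max_{\mathcal M_0}b$ and $\mathcal M_1=\{\beta\in\mathcal M_0:b(\beta)=b^*\}$. Both sets are nonempty, compact and convex.

**Lemma B.1 (First-order expansion).** The following statements hold without transversality.

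1. Suppose that $0<\varepsilon_n\to0$, $\beta_n\in\mathcal M$ and $(a+\varepsilon_nb)(\beta_n)\ge[\mu_{\varepsilon_n},\nu]-o(\varepsilon_n)$. Then every accumulation point of $(\beta_n)$ lies in $\mathcal M_1$.
2. As $\varepsilon\downarrow0$, $[\mu_\varepsilon,\nu]=a^*+\varepsilon b^*+o(\varepsilon)$.

*Proof.* Every coupling of $\mu_\varepsilon$ and $\nu$ lifts to $\mathcal M$: given $(x,g)$, draw $y$ from its conditional law at $x+\varepsilon g$. Hence
$$
[\mu_\varepsilon,\nu]=\max_{\mathcal M}(a+\varepsilon b)\ge a^*+\varepsilon b^* .
$$
The hypothesis of part 1 now gives
$$
0\le a^*-a(\beta_n)\le\varepsilon_n\big(b(\beta_n)-b^*\big)+o(\varepsilon_n).
$$
Since $b$ is bounded, $a(\beta_n)\to a^*$ and $\liminf_nb(\beta_n)\ge b^*$. This proves part 1.

For exact maximizers $\beta_\varepsilon$, part 1 and compactness give $b(\beta_\varepsilon)\to b^*$. Part 2 follows from $[\mu_\varepsilon,\nu]\le a^*+\varepsilon b(\beta_\varepsilon)$. ∎

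**Lemma B.2 (The secondary problem).** The $(x,y)$-marginals of the elements of $\mathcal M_1$ are exactly the optimal plans that minimize (1). If $\mu$ is $K$-transversal, then $\mathcal M_1$ has a single element, which has the form $\operatorname{Law}(X,G,R(X,G))$.

*Proof.* Let $\beta\in\mathcal M_0$ have $(x,y)$-marginal $\pi$. Its conditional law $\beta_x$ couples $\gamma$ and $\pi_x$, and $\pi_x\in\mathcal P_2(H)$ for a.e. $x$. Therefore
$$
2b(\beta)\le\operatorname{Tr}Q+\int|y|^2d\nu-\int W_2^2(\gamma,\pi_x)\,d\mu(x),
$$
with equality if and only if $\beta_x$ is optimal for $\mu$-a.e. $x$. For each optimal $\pi$, a measurable choice of optimal couplings $\beta_x$ achieves equality. This proves the first assertion. It also shows that every $\beta\in\mathcal M_1$ has optimal conditional laws.

Now assume transversality and let $\beta\in\mathcal M_1$. Since $\pi$ is optimal, there is a convex $\Phi$ with $y\in\partial\Phi(x)$ $\beta$-a.e. For $\mu$-a.e. $x$, we have $x\notin\Sigma_K(\Phi)$ by Lemma A.1, and optimality of $\beta_x$ provides a convex $\varphi_x$ such that
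$$
y\in\partial\Phi(x)\cap\partial\varphi_x(g)\qquad\text{for }\beta_x\text{-a.e. }(g,y).
$$
Fix such an $x$. By Lemma A.2, for $\gamma$-a.e. $g$, any two points of this intersection differ by an element of $K$. They are then equal, since $x\notin\Sigma_K(\Phi)$.

The set of $(x,g)$ at which the conditional law of $y$ is a Dirac mass is Borel. We have shown that almost all of its $x$-sections have full measure, so it has full measure. No measurability of $x\mapsto\varphi_x$ is needed here.

Thus every element of $\mathcal M_1$ is concentrated on the graph of a function of $(x,g)$. The average of two distinct such laws is not concentrated on a graph. Since $\mathcal M_1$ is convex, it is a singleton. ∎

**Lemma B.3 (Strong convergence).** Let $\mu$ be $K$-transversal and let $0<\varepsilon_n\to0$. Suppose that $Y_n\sim\nu$ is defined on the same space as $(X,G)$ and that
$$
\mathbb E\langle X+\varepsilon_nG,Y_n\rangle\ge[\mu_{\varepsilon_n},\nu]-o(\varepsilon_n).
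$$
Then $\|Y_n-R(X,G)\|_2\to0$.

*Proof.* By compactness and Lemmas B.1 and B.2, $\operatorname{Law}(X,G,Y_n)$ converges in $W_2$ to $\operatorname{Law}(X,G,R(X,G))$. For every bounded continuous $F:H^2\to H$, this gives
$$
\mathbb E\langle Y_n,F(X,G)\rangle\to\mathbb E\langle R(X,G),F(X,G)\rangle .
$$
Such functions are dense in $L^2(\mu\otimes\gamma;H)$, and $\|Y_n\|_2=\|R(X,G)\|_2$ for all $n$. The limit therefore also holds for $F=R$. Expanding $\|Y_n-R(X,G)\|_2^2$ finishes the proof. ∎

*Proof of Theorem 4.3.* **Part 1.** Suppose that $\mu_\varepsilon(\Sigma_H(\Phi))>0$ for a Lipschitz convex $\Phi$. Lemma A.2 gives $\mu_\varepsilon(\Sigma_K(\Phi))>0$. Take $y_0,y_1$ from Lemma A.1 with $\rho=\mu_\varepsilon$, and put
$$
\bar\Phi(x)=\mathbb E\,\Phi(x+\varepsilon G),\qquad\bar y_i(x)=\mathbb E\,y_i(x+\varepsilon G).
$$
The function $\bar\Phi$ is Lipschitz and convex. For $\mu$-a.e. $x$, averaging the subgradient inequality gives $\bar y_i(x)\in\partial\bar\Phi(x)$, and $\bar y_1(x)-\bar y_0(x)\in K$. Moreover,
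$$
\int(\bar y_1-\bar y_0)\,d\mu=\int(y_1-y_0)\,d\mu_\varepsilon\ne0 .
$$
Hence $\mu(\Sigma_K(\bar\Phi))>0$, which contradicts transversality. So $\mu_\varepsilon$ is transport-regular.

Let $V$ be any Kantorovich potential for $(\mu_\varepsilon,\nu)$. By Lemma A.1, the set $\partial(q-V^c)(z)$ of inner minimizers has at most one element for $\mu_\varepsilon$-a.e. $z$. By (3), every optimal plan is concentrated on these sets. The remaining claims of part 1 follow.

**Parts 2 and 3.** Apply Lemma B.3 to $Y_n=T_{\varepsilon_n}(X+\varepsilon_nG)$ along an arbitrary sequence $\varepsilon_n\to0$, and then use Lemma B.2.

**Part 4.** If $\pi^Q$ is induced by a map, then $R(X,G)$ is a function of $X$, so $b^*=0$. Given any optimal plan, adjoin an independent copy of $G$. The resulting law lies in $\mathcal M_0$ and has $b=0$. It is therefore the unique element of $\mathcal M_1$, and the given plan is $\pi^Q$. ∎

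## Appendix C. Proof of Theorem 4.4

The assertions depend only on joint laws. We may therefore work on a product space $\Omega=\Omega_0\times H$. The second coordinate is $G$, and $\Omega_0$ carries $X$, $(X_n)$ and two further independent uniform variables. We abbreviate $R(X,G)$ to $R$.

**Step 1: Optimal couplings.** Fix any optimal plans from $\rho_n$ to $\nu_n$. Using the first uniform variable, realize them as $(Z_n,Y_n)$. Using the second, construct $Y_n'\sim\nu$ with $\|Y_n-Y_n'\|_2=W_2(\nu_n,\nu)=o(\varepsilon_n)$. We also have
$$
\|Z_n-(X+\varepsilon_nG)\|_2\le\|X_n-X\|_2+\varepsilon_n\Big(\sum_{k>M_n}\lambda_k\Big)^{1/2}=o(\varepsilon_n).
$$
The Cauchy–Schwarz inequality and the Lipschitz property of $[\cdot,\cdot]$ yield
$$
\mathbb E\langle X+\varepsilon_nG,Y_n'\rangle=[\rho_n,\nu_n]+o(\varepsilon_n)=[\mu_{\varepsilon_n},\nu]+o(\varepsilon_n).
$$
By Lemma B.3, $Y_n'\to R$ in $L^2$. Hence $(Z_n,Y_n)\to(X,R)$ in $L^2$, which proves convergence of the plans.

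For the rest of the proof, put $r_n=d_{V_n}(Z_n,Y_n)$ and $s_n=d_{V_n}(Z_n,\widehat Y_n)$. These are nonnegative, and (3) gives
$$
\mathbb E\,r_n+\mathbb E\,s_n=\Delta_{\rho_n,\nu_n}(V_n,T_n)=o(\varepsilon_n). \tag{6}
$$

**Step 2: Directions with noise.** We compare $\widehat Y_n$ with $Y_n$ at a shifted value of the noise. A related two-point use of the slack appears in [8, Lemma 2.4].

Fix $k$ with $\lambda_k>0$, and let $\tau_t(\omega_0,g)=(\omega_0,g+te_k)$. The measure $(\tau_t)_\#\mathbb P$ has a density with respect to $\mathbb P$, whose $L^2$ norm is $e^{t^2/(2\lambda_k)}$. So composition with $\tau_t$ preserves convergence in probability, and
$$
\mathbb E|F\circ\tau_t|\le e^{t^2/(2\lambda_k)}\|F\|_2\qquad(F\in L^2(\Omega;H)).
$$
Approximating $R$ in $L^2$ by bounded continuous functions of $(X,G)$, we deduce that
$$
\mathbb E|R\circ\tau_t-R|\to0\qquad(t\to0). \tag{7}
$$

Once $M_n\ge k$, we have $Z_n\circ\tau_t=Z_n+\varepsilon_nte_k$. Apply (4) to the two points $(Z_n,\widehat Y_n)$ and $(Z_n\circ\tau_t,Y_n\circ\tau_t)$ to obtain
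$$
t\,\langle\widehat Y_n-Y_n\circ\tau_t,e_k\rangle\le\frac{s_n+r_n\circ\tau_t}{\varepsilon_n}.
$$
For $t\ne0$, it follows that
$$
\operatorname{sign}(t)\,\langle\widehat Y_n-R,e_k\rangle
\le|R\circ\tau_t-R|+|Y_n-R|\circ\tau_t+\frac{s_n+r_n\circ\tau_t}{|t|\,\varepsilon_n}.
$$
For fixed $t$, the last two terms tend to zero in probability, by Step 1 and (6). Letting $t\to0$ from each side and using (7) proves part 1.

**Step 3: All directions.** Assume that $(\widehat Y_n)$ is bounded in $L^2$, and fix $h\in H$. Define
$$
\widetilde Y_n=\begin{cases}\widehat Y_n&\text{if }\langle\widehat Y_n-Y_n,h\rangle>0,\\ Y_n&\text{otherwise.}\end{cases}
$$
This sequence is bounded in $L^2$. Pass to a subsequence along which it has a weak limit $\widetilde Y$. We claim that $\widetilde Y=R$.

If $\lambda_k>0$, Steps 1 and 2 and uniform integrability give $\langle\widetilde Y_n-R,e_k\rangle\to0$ in $L^1$. Hence
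$$
\widetilde Y-R\in K\quad\text{almost surely}. \tag{8}
$$

Adjoin an independent fair coin to $\Omega$. Let $(D_n,D)$ equal $(Y_n,R)$ on heads and $(\widetilde Y_n,\widetilde Y)$ on tails. Then $D_n\rightharpoonup D$ in $L^2$, and $\mathbb E\,d_{V_n}(Z_n,D_n)\to0$ by (6).

Take $m$ independent copies of the enlarged space, indexed cyclically by superscripts. For every event $E$ in their product, (4) gives
$$
\mathbb E\Big[\mathbf 1_E\sum_{i=1}^m\langle D_n^i,Z_n^{i+1}-Z_n^i\rangle\Big]\le m\,\mathbb E\,d_{V_n}(Z_n,D_n).
$$
We can pass to the limit, since $D_n$ converges weakly and $Z_n\to X$ strongly. As $E$ is arbitrary,
$$
\sum_{i=1}^m\langle D^i,X^{i+1}-X^i\rangle\le0\quad\text{almost surely}.
$$
By continuity, this inequality holds for all $m$-tuples in the support of $\operatorname{Law}(X,D)$. Since $m$ is arbitrary, that support is cyclically monotone. Rockafellar's theorem provides one convex function $\Phi$ such that $R$ and $\widetilde Y$ both lie in $\partial\Phi(X)$ almost surely. Lemma A.1 gives $X\notin\Sigma_K(\Phi)$ almost surely. Together with (8), this proves the claim.

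Every weak accumulation point is thus $R$, so the whole sequence satisfies $\widetilde Y_n\rightharpoonup R$. Consequently,
$$
\mathbb E\langle\widehat Y_n-Y_n,h\rangle_+=\mathbb E\langle\widetilde Y_n-Y_n,h\rangle\to0 .
$$
Applying this to $-h$ as well, and using $Y_n\to R$, proves part 2.

**Step 4: Norm convergence.** The functions $\mathbf 1_Eh$ span a dense subspace of $L^2(\Omega;H)$. Part 2 therefore gives $\widehat Y_n\rightharpoonup R$. The hypothesis of part 3 says that $\limsup_n\|\widehat Y_n\|_2\le\|R\|_2$, so the convergence is strong. ∎

## Appendix D. Proofs of Theorem 4.2 and Proposition 4.5

The following lemma turns two nearly optimal random outputs into a deterministic map with the wrong mean.

**Lemma D.1 (Conditional averaging).** Let $Z\sim\rho$, let $Y^0,Y^1\in L^2$, and put $\nu=\frac12(\operatorname{Law}Y^0+\operatorname{Law}Y^1)$. For admissible $V$, set $\delta=\frac12\sum_{i=0}^1\mathbb E\,d_V(Z,Y^i)$. Then $T(z)=\mathbb E[Y^1\mid Z=z]$ satisfies
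$$
\Delta_{\rho,\nu}(V,T)\le3\delta,\qquad\|T(Z)\|_2\le\|Y^1\|_2,\qquad
\int T\,d\rho-\int y\,d\nu=\tfrac12\mathbb E(Y^1-Y^0).
$$

*Proof.* The average of the laws of $(Z,Y^0)$ and $(Z,Y^1)$ couples $\rho$ and $\nu$. By (3), $C(\rho,\nu)-J(V)\le\delta$.

The function $\Psi=q-V$ is convex, and $\Psi(Y^1)$ is integrable. Conditional Jensen's inequality gives $\mathbb E\Psi(T(Z))\le\mathbb E\Psi(Y^1)$. Also, $\mathbb E\langle Z,T(Z)\rangle=\mathbb E\langle Z,Y^1\rangle$. Hence
$$
\mathcal L(V,T)-J(V)=\mathbb E\,d_V(Z,T(Z))\le\mathbb E\,d_V(Z,Y^1)\le2\delta .
$$
The other two assertions are basic properties of conditional expectation. ∎

*Proof of Theorem 4.2.* Theorem 4.4, with $X_n=X$, $\nu_n=\nu$ and $M_n=\infty$, shows that (a) implies (b). Since $R(X,G)\sim\nu$, (b) implies (c).

Suppose that (a) fails. Choose a Lipschitz convex $\Phi_0$ with $\mu(\Sigma_K(\Phi_0))>0$, and take $y_0,y_1$ from Lemma A.1. Define
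$$
\Phi=\Phi_0+q,\qquad Y^i=X+y_i(X),\qquad\pi=\tfrac12\sum_{i=0}^1\operatorname{Law}(X,Y^i),
$$
and let $\nu$ be the second marginal of $\pi$.

We first show that $\pi$ is the only optimal plan. Almost surely $Y^i\in\partial\Phi(X)$, so $\Phi^*(Y^i)=\langle X,Y^i\rangle-\Phi(X)$ is integrable. Thus $q-\Phi^*$ is admissible, and its slack vanishes $\pi$-a.e. By (3), it is a Kantorovich potential and $\pi$ is optimal. The relation $y\in\partial\Phi(x)$ is equivalent to $x=p(y)$, where $p$ is the proximal map of $\Phi_0$. Hence every optimal plan equals $(p,\operatorname{Id})_\#\nu$.

Under every $\beta\in\mathcal M_0$, we therefore have $P_Sy=P_S(x+y_0(x))$, because $y_1-y_0\in K$. The variable $g$ lies in $S$, is centered, and is independent of $x$. So $b(\beta)=0$, and Lemma B.1 gives
$$
[\mu_\varepsilon,\nu]=[\mu,\nu]+o(\varepsilon).
$$

Let $V_\varepsilon$ be any Kantorovich potential for $(\mu_\varepsilon,\nu)$, and apply Lemma D.1 with $Z=X+\varepsilon G$. By (3) and the independence of $G$ from $(X,Y^0,Y^1)$,
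$$
\delta=[\mu_\varepsilon,\nu]-\tfrac12\sum_{i=0}^1\mathbb E\langle X+\varepsilon G,Y^i\rangle
=[\mu_\varepsilon,\nu]-[\mu,\nu]=o(\varepsilon).
$$
The resulting pairs form an annealing sequence along any $\varepsilon_n\to0$. Their error in the mean is always $\frac12\int(y_1-y_0)\,d\mu\ne0$. Hence (c) fails in the stated way. ∎

*Proof of Proposition 4.5.* **Part 1.** Choose an $\ell$-Lipschitz convex $\Phi$ with $\mu(\Sigma_H(\Phi))>0$. After scaling $\Phi$, we may assume that $3\ell\le\eta$. Take $y_0,y_1$ from Lemma A.1 applied to the subspace $H$. Put $Y^i=y_i(X)$, and let $\nu$ be the average of their laws.

The potential $V=q-\Phi^*$ is admissible for $(\mu_\varepsilon,\nu)$, since $\Phi$ is Lipschitz and $\Phi^*(Y^i)=\langle X,Y^i\rangle-\Phi(X)$. Moreover,
$$
\mathbb E\,d_V(X+\varepsilon G,Y^i)
=\mathbb E\big[\Phi(X+\varepsilon G)-\Phi(X)-\varepsilon\langle G,Y^i\rangle\big]\le\ell\varepsilon\,\mathbb E|G| .
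$$
Lemma D.1 gives the claim, with maps bounded by $\ell$.

**Part 2.** Let $V=q$ on the segment $[0,e_k]$ and $V=-\infty$ elsewhere, and let $T\equiv e_k$. Then $q-V^c=\langle\cdot,e_k\rangle_+$, and (3) gives
$$
\Delta_{\mu_\varepsilon,\delta_0}(V,T)=\mathbb E|\langle X+\varepsilon G,e_k\rangle| .
$$
For fixed $\varepsilon$, this tends to zero as $k\to\infty$. Choose $k=k_n$ so that the gap at level $\varepsilon_n$ is at most $\varepsilon_n^2$. ∎

## Appendix E. Proof of Theorem 5.1

**Part 1.** The forward implication in (2) always holds. For Gaussian-regularity, it is [6, Theorem 4.1(i)]. For transport-regularity, let $\varphi$ be Lipschitz and convex on $K$. If $\varphi$ has two subgradients at $P_Kz$, then $\varphi\circ P_K$ has two at $z$. The implication follows because $(P_K)_\#\mu_\varepsilon=\mu_K$.

Conversely, let $\mu_K$ be regular and put $\alpha=(P_S)_\#\mu$. Both notions of regularity pass to absolutely continuous measures. It therefore suffices to prove regularity of
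$$
\big((P_S)_\#\mu_\varepsilon\big)\otimes\mu_K=(\alpha\otimes\mu_K)*\mathcal N(0,\varepsilon^2Q).
$$
In the transport-regular case, this follows from Proposition 3.2(4) and Theorem 4.3(1). In the Gaussian-regular case, the measure is a mixture of translates of $(\delta_0\otimes\mu_K)*\mathcal N(0,\varepsilon^2Q)$. The latter is Gaussian-regular by [6, Theorem 4.1(ii)], and translations and mixtures preserve this property.

If $P_SX$ and $P_KX$ are independent, the hypothesis of part 1 holds with equality of the two measures. Under (CM), the Cameron–Martin theorem shows that the conditional law of $P_SX+\varepsilon G$ given $X$ is almost surely equivalent to $\gamma_\varepsilon=\mathcal N(0,\varepsilon^2Q)$ on $S$. Hence $\mu_\varepsilon\ll\gamma_\varepsilon\otimes\mu_K$ and $\gamma_\varepsilon\ll(P_S)_\#\mu_\varepsilon$, which gives the hypothesis.

**Part 2.** If $Q$ has finite rank, (CM) is automatic and part 1 applies. If $Q$ is injective, $\mu_\varepsilon$ is a mixture of nondegenerate Gaussians. Both sides of (2) then hold, with the convention that the probability measure on $\{0\}$ is regular.

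Suppose now that $Q$ has infinite rank and that $K$ contains a unit vector $w$. Choose distinct indices $k_n$ with $0<\lambda_{k_n}\le n^{-4}$. Let $B_1,B_2,\dots$ be independent fair bits, and let $X'$ be an independent nondegenerate Gaussian element of $K\cap w^\perp$. Define
$$
U=\sum_{n\ge1}2^{-n}B_n,\qquad X=\sum_{n\ge1}\frac{B_n}{n}\,e_{k_n}+Uw+X' .
$$
Then $\mu=\operatorname{Law}(X)\in\mathcal P_2(H)$. Since $U$ is uniform on $[0,1]$, the marginal $\mu_K$ is absolutely continuous with respect to a nondegenerate Gaussian on $K$. It is therefore regular in both senses.

For $i=1,2$, consider the Lipschitz convex functions
$$
F_i(z)=\sum_{n\ge1}2^{-n}\big(3n\langle z,e_{k_n}\rangle-i\big)_+ .
$$
Fix any $\varepsilon>0$ and put $Z=X+\varepsilon G$. The events $E_n=\{3n\varepsilon|\langle G,e_{k_n}\rangle|\le1\}$ are independent and have positive probabilities. Chebyshev's inequality gives $\mathbb P(E_n^c)\le9\varepsilon^2n^{-2}$, which is summable. Hence $E=\bigcap_nE_n$ has positive probability.

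On $E$, the number $3n\langle Z,e_{k_n}\rangle$ is at most $1$ when $B_n=0$ and at least $2$ when $B_n=1$. Therefore
$$
F_1(Z)-F_2(Z)=\sum_n2^{-n}B_n=\langle Z,w\rangle\qquad\text{on }E .
$$
Both branches of $\Phi=\max(F_1,F_2+\langle\cdot,w\rangle)$ are thus active at $Z$ on $E$. Since $F_1$ and $F_2$ are constant along $w$, the set $\partial\Phi(Z)$ contains vectors with $w$-coordinates $0$ and $1$.

So $\mu_\varepsilon$ is not transport-regular, and hence not Gaussian-regular. Proposition 4.5(1), applied to the source $\mu_\varepsilon$ with zero covariance, gives an exact spurious solution for some target. ∎
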